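\documentclass[a4paper,reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Ass}[Thm]{Assumption}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Exa}[Thm]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\HH}{\mathbb H}
\newcommand{\I}{\mathcal I}
\newcommand{\G}{\mathcal G}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Worst-case efficiency of quasi-arithmetic means]{Worst-case efficiency of vector-valued quasi-arithmetic means with applications to the Cauchy distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quasi-arithmetic mean with an $\R^k$-valued generator is a function of $k$ sample averages which are chosen before the data are seen. We study the best asymptotic efficiency $e_k$ that such a mean can guarantee at all parameters of a location-scale family simultaneously. If the distribution has a moment of some positive order, then $e_k\to1$. For symmetric unimodal densities this condition is also necessary, and without it $e_k=0$ for every $k$. For densities with regular tails of order $|x|^{-1-\nu}$, the loss $1-e_k$ is of exact order $k^{-1-\nu}$. In particular, efficiency $1-\epsilon$ for all Cauchy distributions requires, and is attained with, a number of averages of order $\epsilon^{-1/2}$. In the Cauchy case the generator has to be nowhere differentiable, and a split-sample version of the estimator is exactly unbiased.
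\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

An average is the simplest summary of a sample. It is computed in one pass, it can be updated when an observation is added or removed, and averages of separate samples can be merged. For the normal family, two averages contain all the information about the location and the scale. By the Darmois--Koopman--Pitman theorem \cite{Koopman}, such an exact reduction is essentially confined to exponential families, and very few location-scale families are exponential \cite{Ferguson}.

Akaoka, Okamura and Otobe \cite{AOO} showed that averages are nevertheless useful for the Cauchy distribution. They allowed the generator $f$ of the quasi-arithmetic mean $f^{-1}(n^{-1}\sum_jf(X_j))$ to be complex-valued. With $f(x)=\log(x+\alpha)$ and $f(x)=1/(x+\alpha)$ they obtained unbiased estimators of $\mu+\sigma i$, where $\mu$ is the location and $\sigma$ is the scale. Power means were added in \cite{AOO3}. The efficiencies of these estimators, however, come arbitrarily close to zero as the parameter varies.

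One may try to repair this by using more averages. Feuerverger and McDunnough \cite{FM} proved that finitely many values of the empirical characteristic function give an efficiency as close to one as desired, but the frequencies have to be adapted to the unknown parameter. See \cite{Kou} for the Cauchy case, and \cite{Lab} for recent work with kernel-weighted moments. The usual remedies are a continuum of moment conditions \cite{CF}, or a second pass through the data after a preliminary estimate, as in the one-step estimators of \cite{AOO2}. Both give up the fixed finite summary. For the Cauchy family, we do not know of any finite list of averages in the literature whose efficiency is even bounded away from zero.

In this paper we determine when a fixed finite list of averages can be nearly efficient on the whole parameter half-plane, and how long the list has to be. The condition for existence turns out to be the finiteness of some moment of positive order. This is the condition $L^{0+}$ under which the variance asymptotics of \cite{AOO} were proved. For polynomial tails we find the exact order of the smallest possible loss. Our generators do not depend on the sample size, and they depend on the family only through the order of the available moment.

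The generators are sums of bumps over all dyadic positions and scales, distributed among the coordinates by a graph colouring. This idea comes from Assouad's embedding theorem \cite{Assouad}, and it is related to hashing in data stream sketches \cite{CM}. The sharp rate comes from a separation rule between different scales which is relaxed geometrically as the scales move apart. The final step of the estimator is a regularized form of Hansen's optimal weighting \cite{Hansen}. The necessity proof uses a log-determinant as a potential, a device familiar from stochastic regression \cite{LW}.

\subsection{Framework}

We identify $\mathbb C$ with $\R^2$. As in \cite{McC,AOO}, the parameter is a point $\theta=\mu+\sigma i$ of the upper half-plane $\HH$. We use $|\cdot|$ for Euclidean and operator norms, $I_k$ for the identity matrix, and $\preceq$ for the order of symmetric matrices. The letters $c,C$ denote positive constants which may change from line to line. The following assumption is in force throughout.

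\begin{Ass}\label{fisher}
The random variable $X$ has a locally absolutely continuous density $p$ on $\R$, and $\int_{\{p>0\}}(1+x^2)\,p'(x)^2/p(x)\,dx<\infty$.
\end{Ass}

We write $X\in L^{0+}$ if $E[|X|^\nu]<\infty$ for some $\nu>0$. The observations $X_1,X_2,\dots$ are independent copies of $\mu+\sigma X$. The standardized score and Fisher information are
\[
S(x):=\left(-\frac{p'(x)}{p(x)},\ -1-\frac{xp'(x)}{p(x)}\right)^{T},\qquad \I:=E[S(X)S(X)^T].
\]
The matrix $\I$ is positive definite, because $(u_1+u_2x)p(x)$ cannot be constant unless $u_1=u_2=0$. We denote its smallest eigenvalue by $\iota$.

Under Assumption \ref{fisher} the family is differentiable in quadratic mean. We use the following standard consequence \cite[Lemma I.7.2]{IH}. If $f:\R\to\R^k$ is Borel and $E[|f(\mu+\sigma X)|^2]$ is locally bounded in $\theta$, then $m(\theta):=E[f(\mu+\sigma X)]$ is differentiable, and its Jacobi matrix satisfies
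\begin{equation}\label{deriv}
\sigma\nabla m(\theta)=E[f(\mu+\sigma X)S(X)^T].
\end{equation}
In particular $E[S(X)]=0$.

\begin{Def}\label{def}
A \emph{$k$-dimensional quasi-arithmetic estimator} is a pair $(f,g)$ of the following kind. The \emph{generator} $f:\R\to\R^k$ is as above. The map $g:\R^k\to\mathbb C$ is Borel, and for every $\theta\in\HH$ it is differentiable at $m(\theta)$ and satisfies $g(m(\theta))=\theta$. The estimate is
\[
T_n:=g\Bigl(\frac1n\sum_{j=1}^nf(X_j)\Bigr).
\]
\end{Def}

Thus $g$ plays the role of $f^{-1}$. Let
\[
\Psi_\theta(x):=\sigma^{-1}\nabla g(m(\theta))\bigl(f(\mu+\sigma x)-m(\theta)\bigr),\qquad \Sigma(\theta):=E[\Psi_\theta(X)\Psi_\theta(X)^T].
\]
The delta method gives $\sqrt n\,(T_n-\theta)/\sigma\Rightarrow N(0,\Sigma(\theta))$. By \eqref{deriv} and the chain rule,
\begin{equation}\label{CR}
E[\Psi_\theta(X)S(X)^T]=I_2,\qquad \Cov\bigl(\I\Psi_\theta(X)-S(X)\bigr)=\I\,\Sigma(\theta)\,\I-\I .
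\end{equation}
Hence $\Sigma(\theta)\succeq\I^{-1}$, which is the Cram\'er--Rao bound. We define
\[
e(\theta):=\max\{e: e\,\Sigma(\theta)\preceq\I^{-1}\},\qquad e_k:=\sup_{(f,g)}\ \inf_{\theta\in\HH}e(\theta),
\]
where the supremum is over all $k$-dimensional quasi-arithmetic estimators and $\sup\emptyset=0$. So $e(\theta)$ is the smallest efficiency among the linear combinations of $\mu$ and $\sigma$. The sequence $(e_k)$ is non-decreasing.

We call $(f,g)$ \emph{uniformly asymptotically normal} if for every sequence $\theta_n=\mu_n+\sigma_ni$ in $\HH$,
\[
\Sigma(\theta_n)^{-1/2}\sqrt n\,(T_n-\theta_n)/\sigma_n\Rightarrow N(0,I_2)
\]
when the sample of size $n$ has parameter $\theta_n$. In this case the sample size needed for the normal approximation does not depend on the parameter.

\begin{Exa}
Let $X$ be standard Cauchy. The estimators of \cite{AOO} have $k=2$. By \cite[Theorems 4.2 and 4.4]{AOO}, the generators $\log x$ and $1/(x+\alpha)$, $\alpha\in\HH$, have the efficiencies
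\[
\frac{2\sin^2(\arg\theta)}{(\pi-\arg\theta)\arg\theta}\qquad\text{and}\qquad\frac{4\sigma\,\textup{Im}(\alpha)}{|\theta+\alpha|^2},
\]
respectively. Both have infimum zero over $\HH$.
\end{Exa}

\begin{Thm}[existence of uniformly efficient means]\label{main1}
(i) If $X\in L^{0+}$, then $\lim_{k\to\infty}e_k=1$. More precisely, for each $\nu>0$ there is a sequence of generators $f^{(N)}$, depending only on $\nu$, with the following property. If $E[|X|^\nu]<\infty$, then for all large $N$ there is $g^{(N)}$ such that $(f^{(N)},g^{(N)})$ is a uniformly asymptotically normal quasi-arithmetic estimator, and $\inf_\theta e(\theta)\to1$ as $N\to\infty$.

(ii) If $e_k>0$ for some $k$, then there is $\delta>0$ such that
\[
\min_{|x|\le L}p(x)=O(L^{-1-\delta}),\qquad L\to\infty.
\]
In particular, if $p$ is symmetric and unimodal and $X\notin L^{0+}$, then $e_k=0$ for every $k$.
\end{Thm}

For instance, no finite list of averages has a positive worst-case efficiency for the density proportional to $(2+x^2)^{-1/2}(\log(2+x^2))^{-4}$, although $\log|X|$ has a finite variance. For the rate of convergence we need regular tails.

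\begin{Ass}\label{tail}
The density $p$ is positive and smooth, and there are $\nu>0$ and $\gamma\in(0,1]$ such that for every $j\ge1$,
\[
\frac{d^j}{dx^j}\log\bigl(|x|^{1+\nu}p(x)\bigr)=O(|x|^{-j-\gamma}),\qquad |x|\to\infty .
\]
\end{Ass}

This implies that $c\le(1+|x|)^{1+\nu}p(x)\le C$. It holds for Student's distribution with any number $\nu>0$ of degrees of freedom, the Cauchy distribution being the case $\nu=1$.

\begin{Thm}[exact order of the loss]\label{main2}
Under Assumption \ref{tail} there are $c,C>0$, depending only on $p$, such that
\[
c\,k^{-1-\nu}\le1-e_k\le C\,k^{-1-\nu},\qquad k\ge1.
\]
For large $k$, the upper bound is attained by uniformly asymptotically normal estimators.
\end{Thm}

The last theorem explains why the classical generators cannot give such a result.

\begin{Thm}[roughness of generators]\label{main3}
Suppose that Assumption \ref{tail} holds and that $(f,g)$ satisfies $\inf_\theta e(\theta)>0$. Then for every $x_0\in\R$,
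\[
\liminf_{\tau\to+0}\ \tau^{-\nu/2}\sup_{|x-x_0|\le\tau}|f(x)-f(x_0)|>0 .
\]
In particular, if $\nu<2$, then $f$ is differentiable at no point.
\end{Thm}

Section 2 constructs the generators. Section 3 constructs the maps $g$, and proves Theorem \ref{main1} (i) and the upper bound of Theorem \ref{main2}. Section 4 proves the remaining assertions. In Section 5 we return to the Cauchy distribution and obtain exact unbiasedness.

\section{Generators adapted to all locations and scales}

This section is deterministic. Fix $\nu>0$, let
\[
s:=\frac{\min\{\nu,1\}}5,\qquad t:=\frac{1+\nu}2,\qquad \kappa:=\frac{s}{1+\nu},
\]
and fix an integer $r>t+1$. Note that $4s<\nu$, $2s<\min\{t,1\}$ and $\kappa t=s/2$. Let $N\ge2r$ be an integer. The constants in this section do not depend on $N$.

Let $\phi$ be the $r$-fold convolution of $\mathbf 1_{[0,1]}$, that is, the cardinal B-spline of order $r$. It vanishes outside $(0,r)$, takes values in $[0,1]$, and is $1$-Lipschitz. Let $\Lambda$ be the set of pairs $\lambda=(\ell_\lambda,x_\lambda)$ with $\ell_\lambda\in2^{\Z}$ and $x_\lambda\in\ell_\lambda\Z$, and put $\phi_\lambda(x):=\phi((x-x_\lambda)/\ell_\lambda)$.

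For $d\in\Z$ let $h_d:=N2^{-\kappa|d|}$. We call $d$ \emph{near} if $h_d\ge2r$, and \emph{far} otherwise. Thus $0$ is near. Two distinct elements $\lambda,\lambda'$ with $\ell_{\lambda'}=2^d\ell_\lambda$ are \emph{adjacent} if
\[
d\text{ is near}\quad\text{and}\quad|x_\lambda-x_{\lambda'}|\le h_d\max\{\ell_\lambda,\ell_{\lambda'}\}.
\]

\begin{Lem}\label{colour}
Let $k=k_N:=\lfloor3N/(1-2^{-\kappa})\rfloor+1$. There is a colouring $\omega:\Lambda\to\{1,\dots,k\}$ in which adjacent elements have different colours.
\end{Lem}

\begin{proof}
The number of neighbours $\lambda'$ of $\lambda$ with $\ell_{\lambda'}\ge\ell_\lambda$ is at most the sum of $2h_d+1\le3h_d$ over the near $d\ge0$, which is less than $k$. Hence every finite subset of $\Lambda$ can be coloured greedily, in order of decreasing $\ell_\lambda$. Since $\Lambda$ is countable, a diagonal argument finishes the proof.
\end{proof}

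We define $f=f^{(N)}=(f_1,\dots,f_k)$ by
\begin{equation}\label{gen}
f_a(x):=\sum_{\lambda:\ \omega(\lambda)=a}\ell_\lambda^{\,s}\bigl(\phi_\lambda(x)-\phi_\lambda(0)\bigr).
\end{equation}
At each scale, at most $r$ of the bumps are non-zero at a given point. So the series converges absolutely, and
\begin{equation}\label{holder}
|f(x)-f(x')|\le2r\sum_{\ell\in2^{\Z}}\ell^s\min\{1,|x-x'|/\ell\}\le C|x-x'|^s .
\end{equation}

The next lemma says that, seen from the position and scale of $\lambda$, the coordinate $f_{\omega(\lambda)}$ is close to a single bump. Define $R_\lambda$ by
\begin{equation}\label{defR}
\ell_\lambda^{-s}\bigl(f_{\omega(\lambda)}(x_\lambda+\ell_\lambda y)-f_{\omega(\lambda)}(x_\lambda)\bigr)=\phi(y)+R_\lambda(y),\qquad y\in\R.
\end{equation}

\begin{Lem}\label{rem}
For every $\lambda\in\Lambda$,

(i) $|R_\lambda(y)|\le C\bigl((1+|y|)/N\bigr)^q$ for $y\in\R$ and $q\in\{2s,t\}$;

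(ii) $\int_{|y|\ge1}R_\lambda(y)^2|y|^{-1-\nu}dy\le CN^{-1-\nu}$.
\end{Lem}

\begin{proof}
Let $Y_d$ be the set of the numbers $(x_{\lambda'}-x_\lambda)/\ell_\lambda$, where $\lambda'\ne\lambda$, $\omega(\lambda')=\omega(\lambda)$ and $\ell_{\lambda'}=2^d\ell_\lambda$. Then
\[
R_\lambda(y)=\sum_{d\in\Z}2^{sd}\bigl(\rho_d(y)-\rho_d(0)\bigr),\qquad\rho_d(y):=\sum_{y'\in Y_d}\phi\bigl(2^{-d}(y-y')\bigr).
\]
Distinct points of $Y_d$ are more than $N2^d$ apart. Hence the bumps in $\rho_d$ have disjoint supports, $0\le\rho_d\le1$, and $\rho_d$ is $2^{-d}$-Lipschitz.

(1) We bound the terms with far $d$. If $d<0$, the term is at most $2^{-s|d|}$ in absolute value. If $d>0$, it is at most $2^{sd}\min\{1,2^{-d}|y|\}\le2^{-sd}|y|^{2s}$. Every far $d$ satisfies $2^{\kappa|d|}>N/(2r)$, and $s/\kappa=2t$. So these terms contribute at most
\[
CN^{-2t}(1+|y|)^{2s}.
\]
Since $2s\le q\le t$ and $4s<\nu$, this function satisfies both (i) and (ii).

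(2) Let $d$ be near, and put $d_+:=\max\{d,0\}$ and $H_d:=h_d2^{d_+}$. By the definition of adjacency, each $y'\in Y_d$ satisfies $|y'|>H_d\ge2r2^d$. Hence $|y|\ge|y'|/2>H_d/2$ on the support of the corresponding bump. In particular $\rho_d(0)=0$, and
\[
2^{sd}\rho_d(y)\le2^{sd}\Bigl(\frac{2|y|}{H_d}\Bigr)^q=\Bigl(\frac{2|y|}N\Bigr)^q2^{sd-qd_++\kappa q|d|}\le\Bigl(\frac{2|y|}N\Bigr)^q2^{-s|d|/2}.
\]
Here we used $q\ge2s$ and $\kappa q\le s/2$. Summing over $d$ gives (i).

By the spacing of $Y_d$,
\begin{align*}
\int_\R\rho_d(y)^2|y|^{-1-\nu}dy&\le C2^d\sum_{y'\in Y_d}|y'|^{-1-\nu}\le C\bigl(2^dH_d^{-1-\nu}+N^{-1}H_d^{-\nu}\bigr)\\
&\le CN^{-1-\nu}\,2^{-\nu d_++s|d|},
\end{align*}
where we used $\kappa(1+\nu)=s$. After multiplication by $2^{2sd}$ this is at most $CN^{-1-\nu}2^{-s|d|}$, because $\nu>4s$. Minkowski's inequality gives (ii).
\end{proof}

We recall two standard facts about the spline spaces $\mathcal S_j$ spanned by the functions $\phi(2^j\cdot-l)$, $l\in\Z$; see \cite[Chapters XI and XII]{deBoor}. First, $\mathcal S_{j-1}\subset\mathcal S_j$, and the coefficients of an element of $\mathcal S_j$ are bounded by $C$ times its supremum norm. Second, the quasi-interpolant $Q_jU\in\mathcal S_j$ of $U\in C^r(\R)$ satisfies $\|U-Q_jU\|_\infty\le C2^{-rj}\|U^{(r)}\|_\infty$, and it involves only B-splines whose supports meet that of $U$.

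Suppose that $\|U\|_{C^r}\le1$ and that $U$ is supported in an interval of bounded length. The telescoping series $U=Q_0U+\sum_{j\ge1}(Q_jU-Q_{j-1}U)$ then gives
\begin{equation}\label{spline}
U(x)=\sum_{j\ge0}\sum_{l\in\Z}c_{j,l}\,\phi(2^jx-l),\qquad\sum_l|c_{j,l}|\le C2^{-(r-1)j},
\end{equation}
where $c_{j,l}=0$ unless $2^{-j}l$ is within a bounded distance of the support of $U$.

\begin{Prop}[approximation at every location and scale]\label{approx}
Let $U\in C^r(\R)$ be supported in $[-M,M]$, with $\|U\|_{C^r}\le1$. For all $\mu\in\R$ and $\tau>0$ there are $v\in\R^k$ and $b\in\R$ such that $|v|\le C\tau^{-s}$, and the function $\Delta(x):=b+v\cdot f(\mu+\tau x)-U(x)$ satisfies
\begin{gather}
|\Delta(x)|\le CN^{-2s}(1+|x|)^{2s},\qquad x\in\R,\label{ap1}\\
\sup_{|x|\le1}\Delta(x)^2+\int_{|x|\ge1}\Delta(x)^2|x|^{-1-\nu}dx\le CN^{-1-\nu}.\label{ap2}
\end{gather}
The constant $C$ depends only on $\nu$, $r$ and $M$.
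\end{Prop}

\begin{proof}
Take $\ell\in2^{\Z}\cap(\tau/2,\tau]$ and apply \eqref{spline} to $x\mapsto U((\ell x-\mu)/\tau)$. We obtain
\[
U(x)=\sum_\lambda c_\lambda\phi(y_\lambda(x)),\qquad y_\lambda(x):=\frac{\mu+\tau x-x_\lambda}{\ell_\lambda}.
\]
Only elements with $\ell_\lambda=2^{-j}\ell$, $j\ge0$, and $|x_\lambda-\mu|\le C_1\tau$ occur. For each $j$, the sum of the corresponding $|c_\lambda|$ is at most $C2^{-(r-1)j}$. Let $\mathbf e_1,\dots,\mathbf e_k$ be the standard basis of $\R^k$, and put
\[
v:=\sum_\lambda c_\lambda\ell_\lambda^{-s}\mathbf e_{\omega(\lambda)},\qquad b:=-\sum_\lambda c_\lambda\ell_\lambda^{-s}f_{\omega(\lambda)}(x_\lambda).
\]
Both series converge absolutely, and $|v|\le C\tau^{-s}$. By \eqref{defR}, $\Delta=\sum_\lambda c_\lambda R_\lambda\circ y_\lambda$. We have $1+|y_\lambda(x)|\le C2^j(1+|x|)$, so Lemma \ref{rem} (i) with $q=2s$ gives \eqref{ap1}.

Let $C_2:=2C_1+2$. For $|x|\le C_2$, Lemma \ref{rem} (i) with $q=t$ gives $|R_\lambda(y_\lambda(x))|\le C2^{jt}N^{-t}$. For $|x|>C_2$ we have $1\le|y_\lambda(x)|\le C2^j|x|$. By a change of variables and Lemma \ref{rem} (ii),
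\[
\int_{|x|>C_2}R_\lambda(y_\lambda(x))^2|x|^{-1-\nu}dx\le C2^{j\nu}N^{-1-\nu}.
\]
The square root of the left side of \eqref{ap2} defines a norm, and we have shown that $R_\lambda\circ y_\lambda$ has norm at most $C2^{jt}N^{-t}$. Since $r-1>t$, the triangle inequality gives \eqref{ap2}.
\end{proof}

\begin{Rem}
These estimates hold for every colouring in which adjacent elements differ. Let $d_0$ be the smallest positive far integer. An explicit choice is
\[
\omega(\lambda)=\bigl(\log_2\ell_\lambda \bmod d_0,\ \ x_\lambda/\ell_\lambda\bmod(N+1)\bigr),
\]
which uses $O(N\log N)$ colours. Lemma \ref{colour} removes the logarithm.
\end{Rem}

\section{Limit theorems for vector-valued quasi-arithmetic means}

In this section $f$ is the generator \eqref{gen}, and we assume that $E[|X|^{4s}]<\infty$. Since $4s<\nu$, this holds in both Theorem \ref{main1} (i) and Theorem \ref{main2}. Let
\[
F_\theta:=\frac{f(\mu+\sigma X)-m(\theta)}{\sigma^s},\qquad V(\theta):=E[F_\theta F_\theta^T],\qquad D(\theta):=E[F_\theta S(X)^T].
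\]
By \eqref{deriv}, $\nabla m(\theta)=\sigma^{s-1}D(\theta)$. Let $\theta'=\theta+\sigma h$, where $h\in\mathbb C$ and $|h|\le1/2$. By \eqref{holder},
\begin{equation}\label{Fbound}
|F_\theta|\le C(1+|X|)^s,\qquad|F_{\theta'}-F_\theta|\le C|h|^s(1+|X|)^s .
\end{equation}
Hence $V$ and $D$ are bounded, and
\begin{equation}\label{VD}
|V(\theta')-V(\theta)|+|D(\theta')-D(\theta)|\le C|h|^s .
\end{equation}
Integrating $\nabla m$ along the segment from $\theta$ to $\theta'$, we get
\begin{equation}\label{taylor}
|m(\theta')-m(\theta)-\sigma^sD(\theta)h|\le C\sigma^s|h|^{1+s}.
\end{equation}
The constants in \eqref{Fbound}--\eqref{taylor} depend on neither $\theta$ nor $N$.

We first show that the coordinates of $f$ almost span the score at every parameter.

\begin{Lem}\label{score}
(i) For every $\epsilon>0$ there are $K>0$ and $N_0$ such that, for all $N\ge N_0$ and $\theta\in\HH$, some $2\times k$ matrix $B$ satisfies
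\begin{equation}\label{B}
|B|\le K,\qquad E\bigl[|BF_\theta-S(X)|^2\bigr]\le\epsilon .
\end{equation}

(ii) Under Assumption \ref{tail}, we can take $\epsilon=CN^{-1-\nu}$ in \eqref{B}, with $C$ and $K$ independent of $N$ and $\theta$.
\end{Lem}

\begin{proof}
Both $F_\theta$ and $S(X)$ are centred. So it suffices to find, for each component $S_l$ of $S$, a vector $v$ such that $\sigma^s|v|$ is bounded and $\Var(v\cdot f(\mu+\sigma X)-S_l(X))\le\epsilon/2$. The vectors $\sigma^sv$ are then the rows of $B$.

(i) Choose $U\in C_c^\infty(\R)$ with $E[(U(X)-S_l(X))^2]\le\epsilon/8$. Apply Proposition \ref{approx} with $\tau=\sigma$, letting the constants depend on $U$. By \eqref{ap1}, $E[\Delta(X)^2]\le CN^{-4s}$, which is at most $\epsilon/8$ for large $N$.

(ii) Let $u$ be $S_1$ or $S_2-\nu$. By Assumption \ref{tail}, $|u^{(j)}(x)|\le C(1+|x|)^{-j-\gamma}$ for $0\le j\le r$. Take a smooth function $\chi_0$ which equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. For $j\ge1$ let $\chi_j(x):=\chi_0(x)-\chi_0(2x)$, which vanishes on $[-1/2,1/2]$. The functions $U_j(x):=2^{\gamma j}\chi_j(x)u(2^jx)$, $j\ge0$, are supported in $[-2,2]$ and uniformly bounded in $C^r$, and
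\[
u(x)=\sum_{j\ge0}2^{-\gamma j}U_j(2^{-j}x).
\]
Proposition \ref{approx} for $U_j$ and $\tau=2^j\sigma$ gives
\[
b_j+v_j\cdot f(\mu+\sigma x)=U_j(2^{-j}x)+\Delta_j(2^{-j}x),\qquad|v_j|\le C\sigma^{-s}.
\]
The density of $2^{-j}X$ is at most $C|x|^{-1-\nu}$, uniformly in $j\ge0$. Hence \eqref{ap2} shows that $E[\Delta_j(2^{-j}X)^2]\le CN^{-1-\nu}$. By Minkowski's inequality, $v:=\sum_j2^{-\gamma j}v_j$ has the required properties.
\end{proof}

Each coordinate of $f$ is used at infinitely many positions and scales. We therefore have to check that distant parameters are not confused.

\begin{Lem}\label{sep}
There are $c_0>0$ and $N_1$ such that for all $N\ge N_1$ and $\theta,\theta'\in\HH$,
\[
|m(\theta')-m(\theta)|\ge c_0\,\sigma^s\min\{1,|\theta'-\theta|/\sigma\}.
\]
\end{Lem}

\begin{proof}
Apply Lemma \ref{score} (i) with $\epsilon=\iota^2/(4\tr\I)$. The Cauchy--Schwarz inequality gives $|BD(\theta)-\I|\le\iota/2$, so $|D(\theta)h|\ge\iota|h|/(2K)$. By \eqref{taylor}, there is $\rho\in(0,1/2]$, independent of $\theta$ and $N$, such that the assertion holds for $|\theta'-\theta|\le\rho\sigma$.

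For $\zeta\in\overline\HH$ let $X_\zeta:=\textup{Re}(\zeta)+\textup{Im}(\zeta)X$. The law of $X_\zeta$ determines $\zeta$ and is weakly continuous in $\zeta$. The set
\[
\mathcal K:=\{(\zeta,\zeta')\in\overline\HH\times\overline\HH:\ |\zeta|\le2,\ |\zeta'|\le2,\ |\zeta-\zeta'|\ge\rho\}
\]
is compact. Hence there are $c_1>0$ and a finite set $\mathcal U\subset C_c^\infty(\R)$ such that
\[
\max_{U\in\mathcal U}\bigl|E[U(X_\zeta)]-E[U(X_{\zeta'})]\bigr|\ge2c_1,\qquad(\zeta,\zeta')\in\mathcal K .
\]
Suppose that $|\theta'-\theta|>\rho\sigma$. Let $\tau:=\max\{\sigma,|\theta'-\theta|\}$, $\zeta:=(\theta-\mu)/\tau$ and $\zeta':=(\theta'-\mu)/\tau$. Then $(\zeta,\zeta')\in\mathcal K$, $\mu+\tau X_\zeta=X_\theta$ and $\mu+\tau X_{\zeta'}=X_{\theta'}$. Apply Proposition \ref{approx} to a maximizing $U$. By \eqref{ap1}, for large $N$,
\[
|v\cdot(m(\theta')-m(\theta))|\ge2c_1-CN^{-2s}\ge c_1 .
\]
Since $|v|\le C\tau^{-s}\le C\sigma^{-s}$, the assertion follows.
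\end{proof}

\begin{Prop}[uniform central limit theorem]\label{clt}
Let $N\ge N_1$, and suppose that \eqref{B} can be satisfied at every $\theta$ with the same $K$ and the same $\epsilon\in(0,\iota/4]$. Then there is $g$ such that $(f,g)$ is a uniformly asymptotically normal quasi-arithmetic estimator and $\inf_\theta e(\theta)\ge1-2\epsilon/\iota$.
\end{Prop}

\begin{proof}
In this proof the constants may depend on $N$, $K$ and $\epsilon$, but not on $\theta$.

(1) We choose the weights. Let
\begin{equation}\label{A}
\Omega:=V+\epsilon K^{-2}I_k,\qquad J:=D^T\Omega^{-1}D,\qquad A:=J^{-1}D^T\Omega^{-1},
\end{equation}
all of which are functions of $\theta$. To see that $J$ is invertible, let $u\in\R^2$ and $w:=B^Tu$. Then
\begin{align*}
u^TJu&\ge2w^TDu-w^T\Omega w\\
&=u^T\I u-E\bigl[(w\cdot F_\theta-u\cdot S(X))^2\bigr]-\epsilon K^{-2}|w|^2\ \ge\ u^T\I u-2\epsilon|u|^2 .
\end{align*}
Hence $J\succeq(1-2\epsilon/\iota)\I$, and
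\begin{equation}\label{AVA}
AD=I_2,\qquad AVA^T\preceq A\Omega A^T=J^{-1}\preceq(1-2\epsilon/\iota)^{-1}\I^{-1}.
\end{equation}
The matrices $\Omega^{-1}$ and $J^{-1}$ are bounded. So $A$ is bounded, and by \eqref{VD},
\begin{equation}\label{Acont}
|A(\theta+\sigma h)-A(\theta)|\le C|h|^s,\qquad|h|\le1/2 .
\end{equation}

(2) We define $g$, beginning with a preliminary value $\tilde\theta(y)$ for $y\in\R^k$. By Lemma \ref{sep}, the continuous map $m$ is injective. If $y\in m(\HH)$, let $\tilde\theta(y):=m^{-1}(y)$. If $y$ has a positive distance from $m(\HH)$, let $\tilde\theta(y)$ be the first point $\theta'$ of a fixed dense sequence in $\HH$ for which $|y-m(\theta')|$ is less than twice this distance. In the remaining case let $\tilde\theta(y):=i$. Since $\HH$ is a countable union of compact sets, $\tilde\theta$ is Borel. Put
\begin{equation}\label{g}
\Gamma(\theta):=\sigma^{1-s}A(\theta),\qquad g(y):=\tilde\theta(y)+\Gamma(\tilde\theta(y))\bigl(y-m(\tilde\theta(y))\bigr).
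\end{equation}

Let $y=m(\theta)+\sigma^sz$ with $|z|\le c_0/8$. If $m(\theta_j)\to y$ for some sequence $(\theta_j)$, then $|\theta_j-\theta|\le\sigma/2$ for large $j$ by Lemma \ref{sep}, and so $y\in m(\HH)$. Thus the remaining case does not occur for this $y$, and $|m(\tilde\theta(y))-m(\theta)|\le3\sigma^s|z|$. By Lemma \ref{sep} again, $\tilde\theta(y)=\theta+\sigma h$ with $|h|\le3|z|/c_0\le1/2$. Now \eqref{taylor}, \eqref{Acont} and $AD=I_2$ give
\begin{align}
g(y)&=\theta+\sigma h+\sigma\bigl(A(\theta)+O(|z|^s)\bigr)\bigl(z-D(\theta)h+O(|z|^{1+s})\bigr)\notag\\
&=\theta+\sigma A(\theta)z+O(\sigma|z|^{1+s}).\label{expand}
\end{align}
Hence $(f,g)$ satisfies Definition \ref{def}, with $\Psi_\theta(X)=A(\theta)F_\theta$ and $\Sigma=AVA^T$. The bound on $e(\theta)$ follows from \eqref{AVA}.

(3) We prove the uniformity. For $y=n^{-1}\sum_jf(X_j)$, the vector $z$ is the average of $n$ independent copies of $F_\theta$. By \eqref{Fbound}, $E[|z|^2]\le C/n$. So \eqref{expand} shows that $\sqrt n(T_n-\theta)/\sigma-\sqrt nA(\theta)z$ tends to zero in probability, uniformly in $\theta$. The random vectors $\Sigma(\theta)^{-1/2}A(\theta)F_\theta$ have covariance $I_2$. Since $\Sigma(\theta)\succeq\I^{-1}$, they are all dominated by $C(1+|X|)^s$, which is square integrable. Therefore Lindeberg's theorem applies along every sequence $(\theta_n)$.
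\end{proof}

Theorem \ref{main1} (i) follows from Lemma \ref{score} (i) and Proposition \ref{clt}, by letting $\epsilon$ tend to zero sufficiently slowly with $N$. Under Assumption \ref{tail}, Lemma \ref{score} (ii) and Proposition \ref{clt} give $1-e_{k_N}\le CN^{-1-\nu}$ for large $N$. Since $k_N\le CN$ and $(e_k)$ is non-decreasing, we obtain the upper bound of Theorem \ref{main2}.

\section{Lower bounds for arbitrary generators}

In this section $(f,g)$ is an arbitrary $k$-dimensional quasi-arithmetic estimator. We may assume that $p>0$ everywhere. Indeed, this is part of Assumption \ref{tail}, and the bound in Theorem \ref{main1} (ii) is trivial if $p$ has a zero. It follows that $f$ is locally square integrable.

\subsection{The loss of efficiency}

\begin{proof}[Proof of the lower bound of Theorem \ref{main2}]
Suppose that $e(\mu+i)\ge1-\epsilon$ for every $\mu\in\R$, where $\epsilon\le1/2$. We show that $\epsilon\ge ck^{-1-\nu}$. At these parameters the covariance matrix in \eqref{CR} is at most $2\epsilon\I$. So for each $\mu$ there is a function $u_\mu$ in the span of $1,f_1,\dots,f_k$ such that
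\begin{equation}\label{close}
\int_\R\bigl(u_\mu(x)-S_1(x-\mu)\bigr)^2p(x-\mu)\,dx\le C\epsilon .
\end{equation}

Choose a bounded function $\psi$, supported in some interval $[-M,M]$, with $\int S_1\psi\,dx=1$. Since $S_1(x)=O(1/|x|)$, we can fix $w>2M$ so large that
\[
\sum_{l\in\Z\setminus\{0\}}\Bigl(\int S_1(x+wl)\psi(x)\,dx\Bigr)^2\le\frac1{16}.
\]
These choices depend only on $p$. Let $n:=2(k+1)$, and define two $n\times n$ matrices by
\[
P_{jl}:=\int S_1(x-wj)\psi(x-wl)\,dx,\qquad\widetilde P_{jl}:=\int u_{wj}(x)\psi(x-wl)\,dx .
\]
In the Hilbert--Schmidt norm, $\|P-I_n\|\le\sqrt n/4$. The rank of $\widetilde P$ is at most $k+1=n/2$. Restricting to its kernel, we get $\|\widetilde P-I_n\|\ge\sqrt{n/2}$. Therefore $\|\widetilde P-P\|^2\ge n/5$.

On the other hand, the functions $\psi(\cdot-wl)$, $1\le l\le n$, have disjoint supports. For each $j$ these supports lie in $\{|x-wj|\le wn\}$, where $p(x-wj)\ge cn^{-1-\nu}$. By Bessel's inequality and \eqref{close},
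\[
\sum_{l=1}^n(\widetilde P_{jl}-P_{jl})^2\le Cn^{1+\nu}\epsilon,\qquad1\le j\le n .
\]
Summing over $j$ gives $1/5\le Cn^{1+\nu}\epsilon$, as required.
\end{proof}

\begin{Rem}
This proof uses only the parameters with $\sigma=1$. Thus, up to a constant factor, the smallest loss over all locations and scales equals the smallest loss over all locations at a single scale.
\end{Rem}

\subsection{The moment condition and roughness}

\begin{Lem}\label{wave}
Suppose that $\inf_\theta e(\theta)>0$. There are $C_0>0$, an integer $a\ge0$ and a function $\psi$ with the following properties.

(i) The function $\psi$ vanishes outside $[-2^a,2^a)$, is constant on the dyadic intervals of length $2^{-a}$, and satisfies $\int\psi\,dx=0$.

(ii) For every $\theta\in\HH$ there is $v\in\R^k$ such that
\begin{equation}\label{v}
\Var\bigl(v\cdot f(\mu+\sigma X)\bigr)\le C_0,\qquad\int v\cdot f(\mu+\sigma x)\,\psi(x)\,dx\ge\frac12 .
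\end{equation}
\end{Lem}

\begin{proof}
Let $v$ be the first row of $\sigma^{-1}\nabla g(m(\theta))$. The variance in \eqref{v} is $\Sigma_{11}(\theta)$, which is at most some $C_0$ by the hypothesis. By \eqref{CR}, the covariance of $v\cdot f(\mu+\sigma X)$ and $S_1(X)$ is $1$.

Since $p$ is positive and continuous, the functions $\psi/p$, with $\psi$ a compactly supported dyadic step function, are dense in $L^2(p\,dx)$. If $\psi/p$ is close to $S_1$, then $\int\psi\,dx$ is close to $E[S_1(X)]=0$. We can then make this integral vanish by subtracting a small multiple of $\mathbf 1_{[0,1)}$. So there is $\psi$ as in (i) with $\|\psi/p-S_1\|_{L^2(p\,dx)}\le1/(2\sqrt{C_0})$. The Cauchy--Schwarz inequality gives \eqref{v}.
\end{proof}

The idea of the next proof is as follows. By Lemma \ref{wave}, at every scale some combination of the coordinates of $f$ has a fixed proportion of its variance at that scale. So the determinant of the local covariance matrix of $f$ decays geometrically as the scale decreases. A very heavy tail prevents such a decay.

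\begin{proof}[Proof of Theorem \ref{main1} (ii)]
Take $(f,g)$ with $\inf_\theta e(\theta)>0$, take $C_0,a,\psi$ from Lemma \ref{wave}, and let $b:=2a+1$. We regard $f$ as a random vector on $[0,1)$ with the Lebesgue measure. Let $\G_j$ be generated by the dyadic intervals of length $2^{-bj}$, and put
\[
W_j:=\Cov(f\mid\G_j),\qquad Z_j:=\Cov\bigl(E[f\mid\G_{j+1}]\bigm|\G_j\bigr).
\]
These are positive semidefinite $k\times k$ matrices, and
\begin{equation}\label{anova}
W_j=E[W_{j+1}\mid\G_j]+Z_j .
\end{equation}
Fix $n\ge1$, and let $L_n:=2^{a+1+bn}$ and $\eta:=L_n\min_{|x|\le L_n}p(x)\in(0,1]$. The constants below do not depend on $n$.

(1) Let $n\le j<2n$, and let $Q$ be an atom of $\G_j$. Let $\mu$ be its midpoint and $\sigma:=2^{-a-1}|Q|$, so that $Q=\mu+\sigma[-2^a,2^a)$. On $Q$, let $v_j$ be the vector given by \eqref{v} for this parameter. We claim that
\begin{equation}\label{three}
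v_j^TZ_jv_j\ge c,\qquad v_j^TW_jv_j\le C,\qquad\eta\,v_j^TW_{j-n}v_j\le C_0 .
\end{equation}
The function $\psi((\cdot-\mu)/\sigma)$ is $\G_{j+1}$-measurable and has mean zero on $Q$. So the first inequality follows from \eqref{v} and the Cauchy--Schwarz inequality.

For the other two, recall that a variance is the smallest mean square distance from a constant. On $Q$ the density of $\mu+\sigma X$ is at least $c/|Q|$, which gives the second inequality. The atom $Q^*$ of $\G_{j-n}$ containing $Q$ has length $\sigma L_n$ and contains $\mu$. So the same density is at least $\eta/|Q^*|$ on $Q^*$, which gives the third.

(2) Let $E_j$ be the event that $W_n\preceq2kW_{j-n}$. We show that it has probability at least $1/2$. Since $j-n<n$, \eqref{anova} gives $E[W_n\mid\G_{j-n}]\preceq W_{j-n}$. Hence $W_n$ vanishes on the kernel of $W_{j-n}$, and $E[\tr(W_{j-n}^{+}W_n)]\le k$, where $+$ denotes the pseudo-inverse. By Markov's inequality the trace is at most $2k$ with probability at least $1/2$, and in that case $E_j$ occurs.

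(3) For $j\ge n$ put $M_j:=W_j+\eta W_n$. By \eqref{anova}, $W_j$ and $Z_j$ vanish on the kernel of $W_n$. We regard these matrices as operators on the range of $W_n$, which is $\G_n$-measurable. There $M_j$ is positive definite. We have $E[M_{j+1}\mid\G_j]=M_j-Z_j$, so the concavity of $\log\det$ gives
\[
E[\log\det M_{j+1}\mid\G_j]\le\log\det M_j-\tr(M_j^{-1}Z_j).
\]
The trace is always non-negative. For $n\le j<2n$, \eqref{three} shows that on $E_j$,
\[
\tr(M_j^{-1}Z_j)\ge\frac{v_j^TZ_jv_j}{v_j^TM_jv_j}\ge\frac{c}{C+2kC_0}=:2c_2 .
\]
We take expectations and sum over $n\le j<2n$. Since $M_n=(1+\eta)W_n$ and $M_{2n}\succeq\eta W_n$,
\[
c_2n\le E[\log\det M_n-\log\det M_{2n}]\le k\log(2/\eta).
\]
Hence $\eta\le2\exp(-c_2n/k)\le CL_n^{-\delta}$ for some $\delta>0$ independent of $n$. The function $L\mapsto\min_{|x|\le L}p(x)$ is non-increasing and $L_{n+1}/L_n=2^b$, so the bound extends from the sequence $(L_n)$ to all large $L$.

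Finally, if $p$ is symmetric and unimodal, the bound means that $p(x)=O(|x|^{-1-\delta})$. This implies $X\in L^{0+}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main3}]
Let $\mathcal N$ be the space of those $v\in\R^k$ for which $v\cdot f$ is constant almost everywhere. There is $c>0$ such that $\Var(v\cdot f(x_0+X))\ge c|v|^2$ for all $v\perp\mathcal N$.

Let $\theta=x_0+\sigma i$ with $\sigma\le1$, and take $v$ as in \eqref{v}. Adding an element of $\mathcal N$ does not affect \eqref{v}, so we may assume that $v\perp\mathcal N$. By Assumption \ref{tail},
\[
\sigma^{-1}p(x/\sigma)\ge c\sigma^\nu(\sigma+|x|)^{-1-\nu}\ge c\sigma^\nu p(x),\qquad x\in\R.
\]
Hence $C_0\ge c\sigma^\nu\Var(v\cdot f(x_0+X))\ge c\sigma^\nu|v|^2$. Since $\int\psi\,dx=0$,
\[
\frac12\le\int v\cdot\bigl(f(x_0+\sigma x)-f(x_0)\bigr)\psi(x)\,dx\le C\sigma^{-\nu/2}\sup_{|x-x_0|\le2^a\sigma}|f(x)-f(x_0)| .
\]
Taking $\sigma=2^{-a}\tau$ gives the assertion.
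\end{proof}

\section{Unbiased estimation for the Cauchy distribution}

Let $X$ be standard Cauchy, so that $\nu=1$, $s=1/5$ and $\I=I_2/2$. By Theorem \ref{main2}, the smallest number of averages which guarantees efficiency $1-\epsilon$ at every parameter is of order $\epsilon^{-1/2}$. By Theorem \ref{main3}, every finite list of logarithms, powers, M\"obius transformations and exponentials has worst-case efficiency zero, however the averages are combined.

A main feature of the estimators in \cite{AOO} is that they are exactly unbiased. We show that this can be kept, at the price of storing the averages for two halves of the sample separately. The geometric mean of \cite{AOO} replaces the preliminary value $\tilde\theta$, so no minimization is needed.

Let $N$ be large, and let $f=f^{(N)}$ and $k=k_N$. Take $\Gamma$ from \eqref{g} and $\Sigma=AVA^T$ from \eqref{A}, with $K$ and $\epsilon$ as in Lemma \ref{score} (ii). Divide a sample of size $2n$ into two halves. For $l=1,2$, let
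\[
\overline f_l:=\frac1n\sum_jf(X_j),\qquad G_l:=\prod_j(X_j+i)^{1/n}-i,
\]
where $j$ runs over the $l$-th half and the principal branch is used. For $n\ge2$ we have $G_l\in\HH$ almost surely and $E[G_l]=\theta$. Moreover, $\sqrt n(G_l-\theta)$ converges in distribution. See \cite[Corollary 2.6, Proposition 4.1 and Theorem 4.2]{AOO}. We define
\[
T^*_{2n}:=\frac12\sum_{l=1}^2\Bigl(G_l+\Gamma(G_{3-l})\bigl(\overline f_l-m(G_l)\bigr)\Bigr).
\]
This is a function of $2(k+2)$ real averages.

\begin{Thm}[unbiased estimator]
For every $\theta\in\HH$ the following hold.

(i) $E[T^*_{2n}]=\theta$ for every $n\ge2$.

(ii) $\sqrt{2n}\,(T^*_{2n}-\theta)/\sigma\Rightarrow N(0,\Sigma(\theta))$ as $n\to\infty$, and
\[
2I_2\preceq\Sigma(\theta)\preceq2(1+Ck^{-2})I_2,
\]
where $C$ does not depend on $\theta$ or $N$.
\end{Thm}

\begin{proof}
(i) We first show that $E[m(G_l)]=m(\theta)$. The function $m$ is the Poisson integral of $f$, so it is harmonic on $\HH$. By \eqref{holder} and $f(0)=0$, it extends continuously to $\overline\HH$ and satisfies $|m(z)|\le C|z|^s$.

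Let $G(z_1,\dots,z_n):=\prod_j(z_j+i)^{1/n}-i$. The set $\{\log(z+i):z\in\overline\HH\}$ is convex \cite[Lemma 2.4]{AOO}, so $G$ maps $\overline\HH^{\,n}$ into $\overline\HH$. In each variable $G$ is holomorphic and non-constant. By the open mapping theorem, its value lies in $\HH$ as soon as one variable does.

Hence, in each variable, $m\circ G$ is harmonic on $\HH$ and continuous on $\overline\HH$. Also $|m\circ G|\le C\prod_j(1+|z_j|)^s$. A function of one variable with these properties equals its Poisson integral. Indeed, the difference vanishes on $\R$ and grows sublinearly, so it is zero by reflection and Liouville's theorem. Applying this in each variable and using Fubini's theorem, we get
\[
E[m(G_l)]=m(G(\theta,\dots,\theta))=m(\theta).
\]

Thus $\overline f_l-m(G_l)$ is integrable and has mean zero. It is independent of $\Gamma(G_{3-l})$, which is integrable because $|\Gamma(z)|\le C|z|^{1-s}$. Together with $E[G_l]=\theta$, this gives (i).

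(ii) The map $\Gamma$ is continuous, $\Gamma(\theta)\nabla m(\theta)=A(\theta)D(\theta)=I_2$, and $G_l-\theta=O_P(n^{-1/2})$. Therefore
\[
G_l+\Gamma(G_{3-l})\bigl(\overline f_l-m(G_l)\bigr)=\theta+\Gamma(\theta)\bigl(\overline f_l-m(\theta)\bigr)+o_P(n^{-1/2}).
\]
We average over $l$ and apply the central limit theorem to obtain the convergence. The bounds on $\Sigma(\theta)$ follow from \eqref{CR} and from \eqref{AVA} with $\epsilon=CN^{-2}$.
\end{proof}

\begin{Rem}
(i) We have not tried to make the constants small, and we do not know whether $k^2(1-e_k)$ converges in the Cauchy case.

(ii) For densities which are not symmetric and unimodal, Theorem \ref{main1} leaves a gap between the sufficient condition in (i) and the necessary condition in (ii). For example, it does not settle the case in which one tail has no moment of positive order and the other tail is light.
\end{Rem}

\end{document}
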